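# Exact Estimation for n-Degree-of-Freedom Euler-Lagrangian Systems Using Fixed-Direction Sliding Mode Observers Takes n+1 Switching Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much switching a sliding mode observer (SMO) needs for exact estimation without the matching condition. The observer of Zhang and Wollherr uses $n$ switching channels for $n$ degrees of freedom (DoF) and returns a filtered disturbance. We prove that $n$ channels cannot give exact estimation, even locally and asymptotically, when only the amplitude of the disturbance is bounded. This holds for observers of any finite order with bounded states, locally Lipschitz drift, constant injection directions, and switching variables that are affine in the observer state.

We then show that one additional scalar relay, shared by all joints, gives exact estimation in finite time. The resulting observer has no fractional powers, and a gain of order $n^2$ times the disturbance bound suffices. Given an acceleration bound and an exact model, it recovers the velocity and, through the equivalent control, the external torque. It uses neither a velocity signal nor the inverse inertia matrix. For minimum-phase linear plants with bounded states and relative degree at most two, the least number of channels in this class is $\delta+1$, where $\delta\ge1$ is the rank defect in the matching condition.

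**Keywords:** disturbance estimation, Euler-Lagrangian system, sliding mode observer, matching condition, lower bound, finite-time convergence.

## 1 Introduction

A robot that shares its workspace with people has to recognize contact forces, often without force sensors [2]. The generalized-momentum observer does so when joint velocities are measured [3]. With positions alone, the disturbance is two integrations away from the output. This violates the matching condition on which linear unknown-input observers [4] and conventional SMOs [5] rely.

Several families of observers address this difficulty. First-order SMOs [6, 7] slide on the position error and then behave as low-pass filters. Zhang and Wollherr [1] develop an observer of this kind for high-DoF Euler-Lagrangian systems. It combines linear dynamics with one $n$-dimensional unit-vector term, avoids the inverse inertia matrix, and uses an approximate velocity only as feedforward. Super-twisting observers [8, 9, 10] are exact, but they use $2n$ non-Lipschitz injection channels, half of which contain square roots. Higher-order sliding modes extend this approach to general linear plants [11, 12]. One sign function per joint suffices if the derivative of the unknown term is also bounded [13], or if the observer stores past extrema of the error [14]. For an ordinary continuous-time SMO and a merely bounded disturbance, the least number of channels has, to our knowledge, not been determined.

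The main contribution of this paper is to find that number for a class that contains both the observer of [1] and the super-twisting observers. The answer is $n+1$. No retuning or Lipschitz dynamic extension makes the observer of [1] exact, yet it falls short by only one scalar channel, however large $n$ is.

Several of our tools are borrowed. The borderline nature of relay loops of relative degree two goes back to Anosov [15], and volume arguments are familiar from data-rate theorems [16]. Our additional relay plays the role of a dry-friction vibration damper [17]. We make an energy function strict by adding cross terms, as in [18], using a skew-symmetric compensating matrix in the manner of Shizuta and Kawashima [19]. The scaling arguments follow Levant [20].

Sec. 2 presents the lower bound and the observers that attain it. Sec. 3 works through two examples, and Sec. 4 concludes.

## 2 Main Results

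We first describe the plants and the observer class. We then prove the lower bound, design two observers with $n+1$ channels, and apply them to disturbance estimation. Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.

### 2.1 Problem Formulation

Consider the $n$-DoF system
$$
M(q)\ddot q+N(q,\dot q)+G(q)+F(\dot q)=\tau+\tau_{\mathrm d}, \tag{1}
$$
where the position $q$ and the input $\tau$ are known and the external torque $\tau_{\mathrm d}$ is unknown.

**Assumption 1.** The functions $M,N,G,F$ are continuous, with $N(q,0)=F(0)=0$. The motions satisfy $\|\dot q\|\le\alpha_1$, $\|\ddot q\|\le\alpha_2$ and $\|\tau_{\mathrm d}\|\le\alpha_\tau$ for known positive constants.

The observer of [1] is designed for the linear model
$$
\dot\zeta=\xi+u_1,\qquad \dot\xi=u_2+d,\qquad \|d\|\le D, \tag{2}
$$
where $\zeta\in\mathbb R^n$ is measured and $u_1,u_2$ are treated as known. In [1], $\zeta=M(q)q$ and $\xi=M(q)\dot q$, and $d$ collects the external torque and the model errors. The choice $\zeta=q$, $\xi=\dot q$, $u_1=u_2=0$, $d=\ddot q$ also gives (2).

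We prove the lower bound for every linear plant
$$
\dot x=Ax+Ed,\qquad y=Cx, \tag{3}
$$
where $E$ has full column rank and known inputs are set to zero. The *matching defect* of (3) is
$$
\delta=\operatorname{rank}E-\operatorname{rank}CE .
$$
The matching condition is $\delta=0$, whereas (2) has $\delta=n$. For fixed $\alpha,D>0$, a trajectory is *admissible* if $d$ is measurable, $\|d(t)\|\le D$ and $\|x(t)\|\le\alpha$ for all $t\ge0$.

### 2.2 Observer Class

Let $s\in\mathbb R^m$ be partitioned into blocks $s_j$. We write $\sigma\in\operatorname{Sgn}(s)$ if $\sigma_j=s_j/\|s_j\|$ whenever $s_j\ne0$, and $\|\sigma_j\|\le1$ otherwise. A single block gives the unit-vector term, and blocks of size one give scalar relays.

An *observer with $m$ channels* is a system
$$
\begin{aligned}
\dot z&=f(z,y)+Kv, & v&=R(z,y,s)\,\sigma, & \sigma&\in\operatorname{Sgn}(s),\\
s&=Hz+h(y), & \hat x&=c(z,y),
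\end{aligned} \tag{4}
$$
where $z$ has any finite dimension and $s,v\in\mathbb R^m$. The matrices $K,H$ are constant, $f$ is locally Lipschitz, and $h,c$ are $C^1$. The $m\times m$ matrix $R$ is continuous, and locally Lipschitz in $(z,y)$ uniformly for bounded $s$.

A solution consists of an absolutely continuous $z$ and a measurable $\sigma$ that satisfy (4) almost everywhere (a.e.). During sliding, $v$ is thus the equivalent control. Since $\operatorname{Sgn}$ has a closed graph and compact convex values, solutions exist locally, and uniform limits of solutions under vanishing perturbations are again solutions [21, §7].

**Definition 1.** Observer (4) is *exact* for (3) if there are a neighborhood $X_0$ of $0$, a nonempty open set $Z_0$ and a compact set $Z$ with the following property. For every admissible trajectory with $x(0)\in X_0$, every solution with $z(0)\in Z_0$ stays in $Z$ and satisfies $\hat x(t)-x(t)\to0$.

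**Remark 1.** The observer of [1], including its state-dependent gain, has the form (4) with $m=n$. Appending filters or other Lipschitz dynamics does not change $m$. Super-twisting observers have the form (4) with $m=2n$: the position error appears twice in $s$, and $R$ contains the square root. The class excludes delays, resets, and switching variables that are nonlinear in $z$.

### 2.3 Lower Bound

**Theorem 1.** *Let $\delta\ge1$. Then the following statements hold.*

*(a). Every exact observer (4) for (3) has $m\ge\delta+1$.*

*(b). Let $(A,C)$ be detectable, and let $\hat d=c_0(z,y)+C_1v$, with $c_0$ locally Lipschitz and $C_1$ constant. Then $m\ge\delta+1$ is also necessary if the requirement $\hat x-x\to0$ in Definition 1 is replaced by $\operatorname{ess\,sup}_{t\ge T}\|\hat d(t)-d(t)\|\to0$ as $T\to\infty$.*

The proof has two parts. With at most $\delta$ channels, following the disturbance uses all of them and forces $HK=0$. The switching term then contracts phase volume at most at a bounded rate, while a bounded disturbance can expand it at any prescribed rate near zero error.

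*Proof.* (a). Suppose that an exact observer has $m\le\delta$. Restrict $d$ to $\ker CE$, restrict $x$ to the subspace reachable from $0$ with such inputs, and project $c$ orthogonally onto this subspace. In orthonormal coordinates, we may therefore assume that $E$ has $\delta$ columns, $CE=0$, and $(A,E)$ is controllable. In particular, $\dot y=CAx$ is continuous. Let $E^+$ be a left inverse of $E$.

Choose $\Phi$ such that $A+E\Phi$ is Hurwitz, and set $d=\Phi x+b$. There are $b_0>0$ and a closed ball $X_1\subset X_0$ around $0$ such that the trajectory is admissible whenever $x(0)\in X_1$ and $\|b(t)\|\le b_0$.

*Step 1: $HK=0$.* Let $\mathbf e_1,\dots,\mathbf e_\delta$ be the standard basis of $\mathbb R^\delta$. Take a measurable function
$$
b^*:[0,1]\to\{0,\,b_0\mathbf e_1,\dots,b_0\mathbf e_\delta\}
$$
that attains each value on a set of positive measure in every subinterval. It can be obtained by successively placing $\delta+1$ Cantor sets of positive measure in each rational interval, all mutually disjoint. Choose a continuous $b$ with $\|b\|\le b_0$ whose integer shifts $b(k+\cdot)$ converge to $b^*$ in $L^1[0,1]$.

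Take a solution with this input, $x(0)=0$ and $z(0)\in Z_0$. Its integer shifts are bounded and uniformly Lipschitz. Along a subsequence, $(x,z)$ converges uniformly on $[0,1]$ and $\sigma$ converges weakly-$*$. The limit is a solution with input $b^*$, and exactness gives $x=c(z,y)$ on $[0,1]$. Differentiating this identity, we obtain
$$
Eb^*(t)=\Gamma(t)v(t)+p(t)\quad\text{a.e.},\qquad \Gamma=\frac{\partial c}{\partial z}K, \tag{5}
$$
where $\Gamma$ and $p$ are continuous.

Fix $t_0\in(0,1)$. Let $\mathcal V$ be the span of those columns of $\Gamma R$, evaluated at $t_0$, that belong to blocks with $s_j(t_0)=0$. The other blocks of $\sigma$ are continuous near $t_0$. By (5), there is a vector $p_0$ such that the distance from $Eb^*(t)$ to $p_0+\mathcal V$ tends to zero as $t\to t_0$ outside a null set. Hence $p_0+\mathcal V$ contains $0$ and every $b_0E\mathbf e_i$, so $\operatorname{im}E\subset\mathcal V$.

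Since $m\le\delta$, this forces $m=\delta$, $s(t_0)=0$ and $\operatorname{im}\Gamma(t_0)=\operatorname{im}E$. Thus $s\equiv0$ on $(0,1)$, the matrix $E^+\Gamma$ is invertible there, and
$$
v=(E^+\Gamma)^{-1}(b^*-E^+p),\qquad 0=\dot s=HKv+Hf+h'(y)CAx .
$$
Therefore $HK(E^+\Gamma)^{-1}b^*$ agrees a.e. with a continuous function. Approaching $t_0$ through each level set of $b^*$ gives $HK(E^+\Gamma(t_0))^{-1}\mathbf e_i=0$ for every $i$. Hence $HK=0$.

*Step 2: volume growth.* Multiply $f$ and $R$ by smooth, compactly supported cutoffs that equal one near all arguments arising from $z\in Z$ and $\|x\|\le\alpha$. This leaves the solutions in Definition 1 unchanged. Now $f$ and $R$ are bounded and globally Lipschitz in their argument $z$.

For $\lambda>0$, generate the disturbance by
$$
b=\vartheta(\eta),\qquad \eta=E^+\big(x-c(z,Cx)\big),\qquad 
\vartheta(\eta)=\frac{b_0\lambda\eta}{\sqrt{1+\lambda^2\|\eta\|^2}} .
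$$
Let $U\subset X_1\times Z_0$ be compact with positive volume. Every closed-loop solution starting in $U$ has an admissible plant trajectory. It therefore stays in $\{\|x\|\le\alpha\}\times Z$ and satisfies $\eta\to0$.

For $\varepsilon>0$, mollify $f$ and $R$ at scale $\varepsilon$, and replace $\sigma_j$ by $s_j/\sqrt{\|s_j\|^2+\varepsilon^2}$. This gives a $C^1$ closed-loop vector field with a forward complete flow $\phi^\varepsilon_t$. Write $v_\varepsilon(z,y,s)$ for the smoothed injection. Its dependence on $s$ contributes
$$
\operatorname{tr}\Big(K\frac{\partial v_\varepsilon}{\partial s}H\Big)=\operatorname{tr}\Big(HK\frac{\partial v_\varepsilon}{\partial s}\Big)=0
$$
to the divergence. Since $CE=0$, the term $E\vartheta(\eta)$ contributes
$$
\operatorname{tr}\Big(\vartheta'(\eta)E^+\Big(I-\frac{\partial c}{\partial y}C\Big)E\Big)=\operatorname{tr}\vartheta'(\eta).
$$
The remaining contributions are bounded in absolute value by a constant $B$ independent of $\varepsilon$ and $\lambda$. Thus the divergence is at least the continuous function $\psi=\operatorname{tr}\vartheta'(\eta)-B$. Fix $\lambda$ so that $\operatorname{tr}\vartheta'(0)=\delta b_0\lambda>B$.

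Let $\mu_\varepsilon$ be the image of Lebesgue measure on $U$ under the map that sends an initial state to its smoothed trajectory. These trajectories have a common Lipschitz constant, so they lie in a compact set for locally uniform convergence on $[0,\infty)$. Along a sequence $\varepsilon\to0$, the measures converge weakly to a measure $\mu$ of mass $\operatorname{vol}U>0$. Each path in the support of $\mu$ is a limit of smoothed trajectories, and hence is a closed-loop solution.

Let $O$ be a bounded open set containing $\{\|x\|\le\alpha\}\times Z$. For fixed $t$, we have $\phi_t^\varepsilon(U)\subset O$ for all small $\varepsilon$, because otherwise a limiting solution would leave $O$. Liouville's formula gives
$$
\int\exp\Big(\int_0^t\psi(\gamma(t'))\,dt'\Big)\,d\mu_\varepsilon(\gamma)\le\operatorname{vol}\phi_t^\varepsilon(U)\le\operatorname{vol}O .
$$
The integrand is continuous in the path $\gamma$, so the same bound holds with $\mu$ in place of $\mu_\varepsilon$, for every $t$. However, $\psi(\gamma(t))\to\delta b_0\lambda-B>0$ along every closed-loop solution. By Fatou's lemma, the integral tends to infinity, which is a contradiction.

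(b). Choose $L$ such that $A-LC$ is Hurwitz, and append
$$
\dot{\tilde x}=A\tilde x+L(y-C\tilde x)+E\hat d .
$$
The extended observer has the form (4) with the same $m$. For $\tilde x(0)$ in a bounded open set, its states are uniformly bounded and $\tilde x-x\to0$. Part (a) applies. ∎

### 2.4 Observer Design

For model (2), we introduce one scalar state $w$ and one scalar relay $\rho$:
$$
\begin{aligned}
\dot{\hat\zeta}&=\hat\xi+u_1+\kappa g w, & \sigma&\in\operatorname{Sgn}(\zeta-\hat\zeta),\\
\dot{\hat\xi}&=u_2+\kappa\Lambda\sigma, & \rho&\in\operatorname{Sgn}(w),\\
\dot w&=g^{\top}\sigma-a\rho, & \hat d&=\kappa\Lambda\sigma .
\end{aligned} \tag{6}
$$
Here $\kappa,a>0$, $g\in\mathbb R^n$, and $\Lambda$ is diagonal with $I\le\Lambda\le2I$. The observer has $n+1$ channels and is linear apart from $\operatorname{Sgn}$.

Define $e_1=(\zeta-\hat\zeta)/\kappa$, $e_2=(\xi-\hat\xi)/\kappa$, $\bar d=d/\kappa$ and $\beta=D/\kappa$. The error dynamics are
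$$
\dot e_1=e_2-gw,\qquad \dot e_2=\bar d-\Lambda\sigma,\qquad \dot w=g^\top\sigma-a\rho,\qquad\|\bar d\|\le\beta. \tag{7}
$$
Let $\|e_1\|_{\mathrm b}$ be the sum of the norms of the blocks of $e_1$, and define $r\ge0$ by
$$
r^2=e_2^\top\Lambda^{-1}e_2+2\|e_1\|_{\mathrm b}+w^2 .
$$

**Lemma 1.** *Every solution of (7) has the following properties.*

*(a). Almost everywhere, $\frac12\frac{d}{dt}r^2\le\beta r-a|w|$.*

*(b). For $\ell>0$ and $t_0\ge0$, the function $t\mapsto(\ell^{-2}e_1,\ell^{-1}e_2,\ell^{-1}w)(t_0+\ell t)$ solves (7) with the same bound $\beta$. This scaling divides $r$ by $\ell$.*

*Proof.* On the set where a block of $e_1$ vanishes, its derivative and the derivative of its norm vanish a.e. Hence $\frac d{dt}\|e_1\|_{\mathrm b}=\sigma^\top\dot e_1$ a.e., and
$$
\tfrac12\tfrac d{dt}r^2=e_2^\top(\Lambda^{-1}\bar d-\sigma)+\sigma^\top(e_2-gw)+w(g^\top\sigma-a\rho)=e_2^\top\Lambda^{-1}\bar d-a|w| .
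$$
The Cauchy-Schwarz inequality gives (a). Part (b) follows by substitution. ∎

Energy is dissipated only through the scalar $w$, so every oscillation of the $n$-dimensional error must reach this one variable. For the unit-vector term used in [1], we achieve this by giving the joints distinct gains.

**Theorem 2.** *Let $\sigma$ consist of a single block, and select*
$$
\Lambda=\operatorname{diag}\Big(1+\frac in\Big)_{i=1}^n,\qquad g=(2,\dots,2)^\top,\qquad a=\frac1{4\sqrt n},\qquad \kappa\ge1280\,n^2D .
$$
*Then every solution of (7) satisfies $r(t)\le2r(0)$ for all $t\ge0$, and $r(t)=0$ for $t\ge1920\,n^2r(0)$.*

*Proof.* Define a skew-symmetric matrix $\Omega$ by $\Omega_{ii}=0$ and $\Omega_{ij}=8n/(j-i)$ for $i\neq j$. Hilbert's inequality [22] states that the matrix with zero diagonal and off-diagonal entries $1/(j-i)$ has norm at most $\pi$. Therefore
$$
\|\Omega\|\le8\pi n,\qquad \|I+\Omega\|\le27n .
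$$
The symmetric part of $\Omega\Lambda$ has zero diagonal, and its off-diagonal entries are $\frac12\Omega_{ij}(\Lambda_{jj}-\Lambda_{ii})=4$. It thus equals $gg^\top-4I$. Since $e_1=\|e_1\|\sigma$, we obtain
$$
e_1^\top\big(gg^\top-\Lambda-\Omega\Lambda\big)\sigma=\|e_1\|\,\sigma^\top(4I-\Lambda)\sigma\ge2\|e_1\| . \tag{8}
$$

Consider the cross term
$$
\Psi=e_1^\top(I+\Omega)e_2+w\,g^\top e_1 .
$$
Using $\|g\|^2=4n$, its derivative along (7) is
$$
\begin{aligned}
\dot\Psi={}&\|e_2\|^2+e_1^\top\big(gg^\top-\Lambda-\Omega\Lambda\big)\sigma-w\,g^\top\Omega e_2-4nw^2\\
&+e_1^\top(I+\Omega)\bar d-a\rho\,g^\top e_1 .
\end{aligned}
$$
Each term in the second line has absolute value at most $\|e_1\|/2$, because $27n\beta\le1/2$ and $a\|g\|=1/2$. Together with (8), $\|e_2\|\le\sqrt2\,r$ and $|w|\le r$, this gives
$$
\begin{aligned}
\dot\Psi&\ge\|e_2\|^2+\|e_1\|-\big(16\sqrt2\,\pi n^{3/2}+4n\big)r|w|\\
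&\ge\tfrac12r^2-80\,n^{3/2}r|w| .
\end{aligned} \tag{9}
$$
The last step uses $\frac12r^2\le\|e_2\|^2+\|e_1\|+\frac12r|w|$.

Set $\chi=1/(320n^2)$, so that $80n^{3/2}\chi=a$, and define
$$
V=\tfrac13r^3-\chi\Psi .
$$
We have $|\Psi|\le\frac12r^2(27\sqrt2\,n+2\sqrt n)\,r\le21nr^3$. Hence $\chi|\Psi|\le r^3/12$, and
$$
r^3/4\le V\le r^3/2 .
$$
By Lemma 1(a), (9) and $\beta\le\chi/4$,
$$
\dot V\le\beta r^2-ar|w|-\frac\chi2r^2+ar|w|\le-\frac\chi4r^2\le-\frac\chi4(2V)^{2/3}.
$$
Thus $V$ is nonincreasing, which gives $r(t)^3\le2r(0)^3$. While $V>0$, the quantity $(2V)^{1/3}$ decreases at a rate of at least $\chi/6$. Its initial value is at most $r(0)$, so $V=0$ for $t\ge6r(0)/\chi$. ∎

The same count is attained when the only nonlinear elements allowed are $n+1$ scalar sign functions. Our sufficient gain is then exponential in $n$.

**Theorem 3.** *Let $\sigma$ consist of $n$ scalar blocks, and select*
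$$
\Lambda=I,\qquad g_i=3^{-i},\qquad a=\tfrac12\,3^{-n},\qquad\kappa\ge10^{5(n+1)}D .
$$
*Put $\theta=30000^{-n}/2312$. Then every solution of (7) satisfies $r(t)\le2r(0)$ for all $t\ge0$, and $r(t)=0$ for $t\ge16r(0)/\theta$.*

*Proof.* The gain condition implies $\beta\le\min\{1/8,\ a,\ \theta/32\}$. First suppose that $r(0)=1$. Lemma 1(a) gives $r\le2$ on $[0,8]$. Define
$$
W=\max_{[0,8]}|w|,\qquad p_i=\max_{[0,8]}|e_{2,i}|,\qquad S_i=W+\sum_{j\le i}g_jp_j ,
$$
so that $W\le2$, $p_i\le2$ and $S_0=W$. We claim that
$$
g_ip_i\le32S_{i-1}. \tag{10}
$$

This is immediate if $p_i\le4W$. Otherwise, take an interval of length $p_i/2$ in $[0,8]$ with an endpoint at which $|e_{2,i}|=p_i$. Since $|\dot e_{2,i}|\le3/2$, we have $|e_{2,i}|\ge p_i/4>g_i|w|$ on this interval. Thus $e_{1,i}$ is strictly monotone there, and $\sigma_i$ is constantly $1$ or constantly $-1$ on an open subinterval $J$ of length $|J|=p_i/4$.

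We integrate $\dot w$ over $J$. For $j<i$, equation (7) gives $|\int_J\sigma_j\,dt|\le2p_j+\beta|J|$. For the relays with $j>i$ and for $\rho$, we use $\sum_{j>i}g_j+a=g_i/2$. Since $\beta\sum_jg_j\le a/2\le g_i/4$, we obtain
$$
2W\ge\frac{g_i}2|J|-\sum_{j<i}g_j\big(2p_j+\beta|J|\big)\ge\frac{g_ip_i}{16}-2\sum_{j<i}g_jp_j ,
$$
which proves (10). By induction, $S_i\le33^iW$ and $p_i\le99^iW$. Consequently,
$$
X:=\sum_{i=1}^n(p_i+W)\le2\cdot100^n\,W .
$$

Each $e_{1,i}$ has a zero in $[0,8]$, since otherwise $e_{2,i}$ would change by at least $7>2p_i$. Therefore $|e_{1,i}(0)|\le8(p_i+W)$ and
$$
1=r(0)^2\le X^2+16X .
$$
This gives $X\ge1/17$ and $W\ge100^{-n}/34$. Moreover, $|\dot w|\le1/2$, and an interval of length $2W\le4$ fits in $[0,8]$ on one side of a maximizer of $|w|$. Hence $a\int_0^8|w|\,dt\ge aW^2\ge\theta$. Lemma 1(a) now yields
$$
r(8)^2\le1+32\beta-2\theta\le1-\theta .
$$

By Lemma 1(b), whenever $r(t)>0$, we have $r(t+8r(t))\le\sqrt{1-\theta}\,r(t)$, with $r\le2r(t)$ in between. Iterating, $r$ reaches zero within the time $8r(t)/(1-\sqrt{1-\theta})\le16r(t)/\theta$.

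It remains to show that $r$ cannot leave zero. Suppose that $r(t_0)=0$ and $r>0$ on $(t_0,t_1]$. The time bound, applied at $t$ slightly larger than $t_0$, produces a zero in $(t_0,t_1)$, which is a contradiction. ∎

### 2.5 Disturbance Estimation

We now state the consequences for the linear model, the robot and general linear plants.

**Corollary 1.** *For model (2), observer (6) with the parameters of Theorem 2 or 3 has the following properties from every initial state.*

*(a). After a finite time, $\hat\zeta=\zeta$ and $\hat\xi=\xi$, and $\hat d=d$ a.e.*

*(b). If $\zeta$ is measured with a measurable error of norm at most $\epsilon>0$, then $\|\hat\xi-\xi\|\le c_n\sqrt{\kappa\epsilon}$ after a finite time, where $c_n$ depends only on $n$.*

*Proof.* (a). Once $r$ vanishes identically, $\dot e_2=0$ gives $\bar d=\Lambda\sigma$ a.e.

(b). Now $\sigma\in\operatorname{Sgn}(e_1+\nu)$ with $\|\nu\|\le\epsilon/\kappa$. Let $\beta$ take the largest value allowed by the theorem in use, and let $T$ be its settling-time bound for $r(0)=1$. Since $\sigma$ and $\rho$ are bounded, $r(0)\le1$ implies $r\le B_n$ on $[0,T]$, for a constant $B_n$ independent of the noise.

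There is also $\nu_0>0$ such that $r(0)\le1$ and $\|\nu\|\le\nu_0$ imply $r(T)\le1/2$. Otherwise, a uniform limit of counterexamples would be a noise-free solution with $r(T)\ge1/2$.

Put $\ell_*=\sqrt{\epsilon/(\kappa\nu_0)}$. By scaling, if $\ell\ge\ell_*$ and $r(t)\le\ell$, then $r(t+\ell T)\le\ell/2$, and $r\le B_n\ell$ in between. Iteration gives $r\le B_n\ell_*$ after a finite time. Finally, $\|\hat\xi-\xi\|\le\sqrt2\,\kappa r$. ∎

**Remark 2.** With the smallest $\kappa$ allowed, the error in (b) is of order $\sqrt{D\epsilon}$ for fixed $n$. This order is optimal, because every causal differentiator has a worst-case error of at least $2\sqrt{D\epsilon}$ [23, Proposition 3.1]. As in [1], $\hat d$ is an equivalent control, which an implementation has to extract by averaging. The estimate $\hat\xi$ is an observer state and needs no averaging.

**Corollary 2.** *Under Assumption 1, the following statements hold for system (1).*

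*(a). Apply either design with $\zeta=q$, $u_1=u_2=0$ and $D=\alpha_2$. Then $\hat\xi=\dot q$ after a finite time. From that time on, with the exact model,*
$$
\tau_{\mathrm d}=M(q)\hat d+N(q,\hat\xi)+G(q)+F(\hat\xi)-\tau\quad\text{a.e.}
$$

*(b). Let $\tau\equiv G(0)$, $y=q$ and $x=(q,\dot q)$. Every observer (4) that is exact for the motions near $q=0$ has $m\ge n+1$. This remains true if the observer also receives a velocity signal about which only a positive error bound is known.*

*Proof.* Part (a) follows from Corollary 1 and (1). For (b), continuity shows that every motion with sufficiently small $q,\dot q,\ddot q$ is produced by a torque with $\|\tau_{\mathrm d}\|\le\alpha_\tau$. For sufficiently small motions, zero is also an allowed velocity signal. The observer is therefore exact for $\ddot q=d$ with some $\alpha,D>0$, and Theorem 1 applies with $\delta=n$. ∎

For the general plant (3), let the rows of $P$ span the left null space of $CE$. We say that the plant has *relative degree at most two* if $\ker CE\cap\ker PCAE=\{0\}$. It is *minimum phase* if
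$$
\begin{bmatrix}\lambda I-A&-E\\ C&0\end{bmatrix}
$$
has full column rank whenever $\operatorname{Re}\lambda\ge0$.

**Corollary 3.** *For a minimum-phase plant (3) of relative degree at most two, the least number of channels of an exact observer (4) is $0$ if $\delta=0$, and $\delta+1$ if $\delta\ge1$.*

*Proof.* By Hautus [4], a minimum-phase plant with $\delta=0$ has a stable linear observer, possibly with direct feedthrough, whose error tends to zero for every $d$ and all initial states. This settles the first case.

For $\delta\ge1$, the lower bound is Theorem 1. For the upper bound, we use auxiliary outputs, as in [11]. Select $\delta$ rows $P_0$ of $P$ such that $P_0CAE$ is injective on $\ker CE$. Then $\zeta=P_0y$ and $\xi=P_0CAx$ satisfy
$$
\dot\zeta=\xi,\qquad \|\dot\xi\|\le\|P_0CA\|\big(\|A\|\alpha+\|E\|D\big).
$$
Observer (6) recovers $\xi$ in finite time with $\delta+1$ channels. With the output $(y,\xi)$, the plant is minimum phase and has defect zero. We feed $(y,\hat\xi)$ to its linear observer. The cascade has the form (4), its states are uniformly bounded for bounded initial states, and its error tends to zero. ∎

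## 3 Examples

The following examples are analytical. No simulations or hardware experiments were performed.

### 3.1 Example 1: A Seven-DoF Manipulator

During ideal sliding, the estimate of [1] obeys $K_0\dot{\hat d}+\hat d=d$, and the reported design has $K_0=0.0585I_7$. A ramp of $6$ N·m/s therefore leaves a steady error of about $0.35$ N·m. Reducing $K_0$ reduces this error, but Theorem 1 shows that no seven-channel observer (4) eliminates the error for all bounded disturbances.

Theorem 2 gives an exact observer with eight channels and fifteen states. A super-twisting observer has fourteen channels and fourteen states. Our sufficient gain, $\kappa\ge62720D$, is large. It certifies the channel count and has not been optimized for implementation.

### 3.2 Example 2: Equal Joint Gains

The distinct gains in Theorem 2 are essential. Suppose that $\Lambda$ has a repeated eigenvalue $\lambda$, as happens for $n\ge2$ with gains proportional to the identity. For any $g$, the eigenspace contains a unit vector $p$ with $g^\top p=0$. Let $\varphi$ be a nonzero periodic solution of $\ddot\varphi=-\lambda\operatorname{sign}\varphi$. Then
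$$
e_1=\varphi p,\qquad e_2=\dot\varphi p,\qquad w=\rho=0
$$
solves the unit-vector version of (7) with $d=0$. The additional relay never sees this oscillation, and the error does not decay.

## 4 Conclusion

Within the class (4), and with disturbances bounded only in amplitude, exact estimation for an $n$-DoF Euler-Lagrangian system from its positions takes precisely $n+1$ switching channels. The observer of [1] is one channel short of this number. A single shared relay closes the gap, without fractional powers, a velocity signal or the inverse inertia matrix. For minimum-phase linear plants with bounded states and relative degree at most two, the count is $\delta+1$ whenever the matching defect $\delta$ is positive. Our lower bound also holds at higher relative degrees, but we have not shown that it is attained there. The optimal growth of the gain with $n$ also remains open.
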